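# Sparse Bandits with Independent Arms: The Regret Exponent Counts the Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Ariu, Abe and Proutière give a regret bound of order $\log d+\log T$ for sparse contextual linear bandits. It rests on a margin condition, a symmetry condition and eigenvalue conditions. We determine what remains of this bound when the last two are removed, for $K$ arms with i.i.d. features. Under the margin condition alone, for fixed sparsity and in high dimension, the minimax regret is of order
$$T^{\frac{K}{2K+1}}(\log d)^{\frac{K+1}{2K+1}}.$$
It therefore grows as $T^{2/5}$ for two arms, $T^{3/7}$ for three, and so on. If exact ties between arms are excluded, the same formula holds with $K-1$ in place of $K$. Symmetry lowers the two exponents of $T$ to $1/3$ and $1/5$ for every $K$. We prove all four lower bounds and match them up to constant factors. The best earlier guarantee we know of for these classes is of order $\sqrt{T\log(dT)}$.

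## 1. Introduction

In a sparse contextual linear bandit, a decision-maker sees $K$ feature vectors in $\mathbb R^d$ in each of $T$ rounds. She selects one and receives a noisy linear reward. The reward parameter has at most $s\ll d$ non-zero entries, and the goal is a regret that depends on $d$ only through $\log d$.

The Thresholded Lasso bandit of Ariu et al. (2022) selects arms greedily. Its regret bound scales as $\log d+\log T$, up to a factor $\log\log d$, under three kinds of assumptions on the contexts:

- A *margin condition* makes near-ties rare.
- *Eigenvalue conditions* make every relevant direction visible in the contexts.
- *Relaxed symmetry* and balanced covariance make these directions visible in the arms that a greedy rule selects.

Arms with i.i.d. features are the standard example of balanced covariance, but they need not satisfy the other conditions. Non-negative features violate symmetry, and rare features violate the eigenvalue conditions. Ariu et al. end by asking what can be achieved without relaxed symmetry and without forced uniform exploration.

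We answer this question for i.i.d. arms and find the exact price of removing the assumptions. Our contributions are as follows.

**(i) Lower Bounds.** Under the margin condition alone, every algorithm has regret $\Omega(T^{K/(2K+1)})$. This holds even for a parameter with two non-zero entries, both equal to $1/2$. The margin condition of Ariu et al. allows two arms to have exactly the same mean. Excluding such ties is worth exactly one arm: the bound becomes $\Omega(T^{(K-1)/(2K-1)})$. With symmetry, the two bounds are $\Omega(T^{1/3})$ and $\Omega(T^{1/5})$.

**(ii) A Matching Algorithm without Symmetry.** The Veto bandit algorithm attains the first two rates without knowing the context distribution. It explores an arm only if a short test suggests that greedy play would rarely select it.

**(iii) Guarantees for Greedy Play.** With symmetry, a greedy algorithm attains the other two rates. A short argument also shows that, with an eigenvalue condition, the same algorithm keeps the scaling $\log d+\log T$ without symmetry.

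**Table 1.** Dependence of the regret on $T$, for i.i.d. arms and fixed $s$ and $K$. Powers of $\log d$ are omitted. The last four rows are tight when $d\ge T^3$.

| Result | Margin | Symmetry | Eigenvalue condition | Regret |
|---|---|---|---|---|
| Foster & Rakhlin (2020) | no | no | no | $O(\sqrt{T\log T})$ |
| Ariu et al. (2022) | ties allowed | yes | yes | $O(\log T)$ |
| Proposition 5.4 | ties allowed | no | yes | $O(\log T)$ |
| Theorems 5.1, 5.2 | ties allowed | no | no | $\Theta(T^{K/(2K+1)})$ |
| Theorems 5.1, 5.2 | no ties | no | no | $\Theta(T^{(K-1)/(2K-1)})$ |
| Theorems 5.1, 5.3 | ties allowed | yes | no | $\Theta(T^{1/3})$ |
| Theorems 5.1, 5.3 | no ties | yes | no | $\Theta(T^{1/5})$ |

## 2. Related Work

Goldenshluger & Zeevi (2013) obtained logarithmic regret for linear bandits under a margin condition. In high dimension, polylogarithmic bounds are given by Bastani & Bayati (2020), Li et al. (2021), Ariu et al. (2022) and Lee et al. (2025). Each assumes a compatibility or eigenvalue condition. Li et al. and Lee et al. measure the margin at the best arm, and the condition of Lee et al. excludes ties.

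Relaxed symmetry and balanced covariance were introduced by Oh et al. (2021), who also relate the latter to i.i.d. arms. Ichikawa et al. (2024) give asymmetric families of distributions on which greedy play succeeds. Their guarantees still depend on a compatibility constant.

Without such constants, the reduction to online regression of Foster & Rakhlin (2020) gives regret $O(\sqrt{KTs\log(dT)})$. The closest work to ours is Foster et al. (2021). They show that for general function classes even a constant reward gap does not improve on $\sqrt T$, unless a disagreement coefficient is small. For linear classes they bound this coefficient by $d$, which gives nothing when $d\ge T$. We show that i.i.d. arms always turn a margin into a polynomial improvement, and we find its exact size.

We borrow several ideas. Exploring with probability inversely proportional to an estimated gap is due to Abe & Long (1999). Charging regret to squared prediction error follows Foster & Rakhlin (2020). The estimator is a standard exponentially weighted average (Vovk, 1990; Gerchinovitz, 2013). Hiding a good action on one of many rare sets of contexts is the device behind the lower bounds of Foster et al. (2021). In ranking, Clémençon et al. (2008) showed that comparing i.i.d. items can yield fast rates under weak conditions.

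## 3. Model and Assumptions

### 3.1 Model and Notation

In round $t\in[T]$, the algorithm sees $K\ge2$ arms $A_{t,1},\dots,A_{t,K}\in\mathbb R^d$. They are drawn from a distribution $P$, independently across arms and rounds. The algorithm pulls one of them, $A_t$, and observes $r_t=\langle A_t,\theta\rangle+\varepsilon_t$. Given everything that precedes it, $\varepsilon_t$ has a centered 1-sub-Gaussian law that depends only on $A_t$. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\max_k\langle A_{t,k}-A_t,\theta\rangle .$$

**Notation.** $A$ and $A'$ are independent draws from $P$, and $f(a)=\langle a,\theta\rangle$. We assume $T\ge3$ and $s\le d$, and we set
$$H=s\log(dT),\qquad \mathcal R_\kappa(h)=T^{\frac{\kappa}{2\kappa+1}}\,h^{\frac{\kappa+1}{2\kappa+1}}.$$
The symbols $\lesssim$ and $\gtrsim$ hide factors that depend only on $K$ and on the constants $C_{\rm m}$ and $\nu$ below.

### 3.2 Assumptions

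**Assumption 3.1** (Sparsity and boundedness). $\|\theta\|_0\le s$, $\|\theta\|_1\le1$, and $\|A\|_\infty\le1$ almost surely.

**Assumption 3.2** (Margin condition). $\mathbb P(0<|f(A)-f(A')|\le y)\le C_{\rm m}y$ for all $y>0$.

These two assumptions are in force throughout. The next three are optional.

**Assumption 3.3** (No ties). $\mathbb P(f(A)=f(A'))=0$.

**Assumption 3.4** (Relaxed symmetry). $P(B)\le\nu P(-B)$ for every Borel set $B$.

**Assumption 3.5** (Sparse positive definiteness). $\mathbb E\langle A,v\rangle^2\ge\alpha\|v\|_2^2$ for every $v$ with at most $s$ non-zero entries outside the support of $\theta$.

Assumptions 3.1, 3.2 and 3.4 follow from those of Ariu et al. (2022), with their scale constants set to one. Assumption 3.5 is their sparse positive definiteness, with $s$ extra coordinates in place of $O(\nu\sqrt s)$. We study four classes of instances, each with an index $\kappa$.

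| Class | Optional assumptions | $\kappa$ |
|---|---|---|
| (A) | none | $K$ |
| (B) | no ties | $K-1$ |
| (C) | relaxed symmetry | $1$ |
| (D) | no ties, relaxed symmetry | $1/3$ |

## 4. Algorithm

Let $\Theta$ be the set of $s$-sparse vectors of $\ell_1$-norm at most one with entries in $\frac1{sT}\mathbb Z$. Then $\log|\Theta|\le s\log(d(2sT+1))\le2H$. Some rounds are designated in advance as *learning rounds*. Define
$$w_t(\vartheta)\propto\exp\Big(-\frac14\sum_{\text{learning rounds }u<t}(r_u-\langle A_u,\vartheta\rangle)^2\Big),\qquad \hat\theta_t=\sum_{\vartheta\in\Theta}w_t(\vartheta)\,\vartheta ,$$
where the weights sum to one.

Every arm examined in round $t$ receives a new independent uniform tag in $[0,1]$. Arms are ranked by $\langle\cdot,\hat\theta_t\rangle$, and then by tag. The *leader* $L$ is the top-ranked arm among the $K$ current ones.

**Greedy.** Every round is a learning round, and the leader is always pulled.

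**Algorithm 1: Veto bandit.**

*Input:* $\Gamma\ge1$. Set $M=\lceil\Gamma\rceil$ and $T_0=2\lceil M(1+\log T)\rceil$. Start with an empty queue.

1. If $t\le T_0$ or $t$ is odd, pull the leader, discard the reward, and append the $K$ current arms to the queue in index order.
2. Otherwise $t$ is a learning round.
   - For $k\ne L$, set $z_k=1+\Gamma\langle A_{t,L}-A_{t,k},\hat\theta_t\rangle$ and $n_k=\lceil z_k^{1/(K-1)}\rceil$.
   - Nominate at most one arm, choosing $k\ne L$ with probability $1/(4Kz_k)$.
   - If $k$ is nominated, remove and read arms from the front of the queue. Stop when $n_k$ of them rank below the leader, or $M$ have been read, or the queue is empty.
   - Pull the nominee if no arm just read ranks below it. In all other cases pull the leader.

An arm that outranks a fraction $u$ of the population becomes the leader with probability $u^{K-1}$. Greedy play thus explores it for free at that rate. A stored arm ranked below the nominee is evidence that this rate suffices, and it vetoes the exploration.

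Long tests occur only for arms that are rarely nominated. A round therefore reads $O(1)$ arms on average, and no stored arm is used twice.

## 5. Performance Guarantees

### 5.1 Lower Bounds

**Theorem 5.1.** There are $c,C>0$, depending only on $K$, such that the following holds. Let $s\ge2$, $d\ge T^3$ and $T\ge Cs^{2K+2}\log d$. For every algorithm, each of the four classes contains an instance on which
$$R(T)\ge c\,\mathcal R_\kappa(s\log d)\ \ \text{in (A), (C), (D)},\qquad R(T)\ge c\,\mathcal R_\kappa(\log d)\ \ \text{in (B)}.$$
These instances have $C_{\rm m}=32$, standard Gaussian noise, and $\nu=1$ in (C) and (D). Every non-zero entry of $\theta$ is at least $1/(2s)$. The algorithm may know $P$.

The instances thus also satisfy the minimum signal condition of Ariu et al. (2022).

### 5.2 Without Relaxed Symmetry

**Theorem 5.2.** Let $T\ge H$. In classes (A) and (B), Veto bandit with $\Gamma=(T/H)^{\kappa/(2\kappa+1)}$ satisfies $R(T)\lesssim\mathcal R_\kappa(H)$.

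The proof uses linearity only to construct $\Theta$. The theorem therefore holds for any finite class $\mathcal F$ of $[-1,1]$-valued functions containing $f$, with $H=\log(T|\mathcal F|)$.

### 5.3 With Relaxed Symmetry or an Eigenvalue Condition

**Theorem 5.3.** Let $T\ge H$. In classes (C) and (D), Greedy satisfies $R(T)\lesssim\mathcal R_\kappa(H)$.

**Proposition 5.4.** Under Assumption 3.5, Greedy satisfies $R(T)\lesssim(2s/\alpha)^K H$.

In the range of Theorem 5.1 we have $H\le\frac43s\log d$. The upper and lower bounds therefore match in $T$ and $d$ in all four classes. They also match in $s$, except in class (B), where a factor $s^{K/(2K-1)}$ separates them.

### 5.4 Sketch of the Proof of Theorems

We state the main lemmas here. The theorems are proved in Appendix A and the lemmas in Appendix B.

**(1) Estimation.** The first lemma is standard and holds for any rule for pulling arms.

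**Lemma 5.5.** $\displaystyle\mathbb E\sum_{\text{learning rounds }t}\ \sum_{\vartheta}w_t(\vartheta)\langle A_t,\vartheta-\theta\rangle^2\le36H$.

**(2) Supply of Stored Arms.** Let $\mathcal G_t$ be generated by everything observed, read or drawn in the learning rounds before $t$. Both $\hat\theta_t$ and the length of the queue are $\mathcal G_t$-measurable.

**Lemma 5.6.** Given $\mathcal G_t$, the unread stored arms and the current arms are i.i.d. with law $P$. With probability at least $1-1/T$, every learning round starts with at least $M$ arms in the queue.

**(3) Instantaneous Regret.** Fix an estimate $\hat\theta$, current arms $A_1,\dots,A_K$ and a queue of at least $M$ arms, all i.i.d. Put $\eta(a)=\langle a,\hat\theta-\theta\rangle$ and $\eta_k=\eta(A_k)$. Let $p_k$ be the probability that a learning round pulls $k$, given the current tagged arms. Define
$$\mathsf{Gr}=\mathbb E\big[\max_kf(A_k)-f(A_L)\big],\qquad \mathsf{Ex}=\mathbb E\sum_{k\ne L}p_k\big(f(A_L)-f(A_k)\big)_+,\qquad I=\mathbb E\sum_kp_k\eta_k^2 .$$
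Pulling the leader has regret $\mathsf{Gr}$. A learning round of Veto bandit has regret at most $\mathsf{Gr}+\mathsf{Ex}$.

**Lemma 5.7.** $\mathsf{Gr}\lesssim\Gamma I+\Gamma^{-2}$.

**Lemma 5.8.** In classes (A) and (B), $\mathsf{Ex}\lesssim\Gamma I+\Gamma^{-1-1/\kappa}$.

**Lemma 5.9.** In classes (C) and (D), $\mathsf{Gr}\lesssim\Gamma\,\mathbb E\eta_L^2+\Gamma^{-1-1/\kappa}$ for every $\Gamma\ge1$.

**(4) Hard Instances.** The idea is as follows. A fraction $m$ of the arms is *rare*. Most rare arms are bad, but a hidden fraction $q$ of them is good, and all gaps are of order $\delta$. Up to logarithms:

- Finding the good arms takes $1/(q\delta^2)$ pulls, each costing $\delta$.
- Ignoring them costs $Tmq\delta$.
- A pull is free only when all $K$ arms are rare, which happens $Tm^K$ times.

Balancing these quantities gives $q=m^{K-1}$. With ties, the other arms can share a single mean, and the margin condition permits $\delta=m$. Without ties we take $\delta$ constant.

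Formally, use one base coordinate and $G\le s-1$ groups of $d'=\lceil d^{2/3}\rceil$ coordinates. Their basis vectors are $\mathbf e_0$ and $\mathbf e_{i,j}$. An arm is *common* with probability $1-m$. Otherwise it is rare and has a uniform type $i\in[G]$.

Every arm has a base value $b\in[-\frac12,\frac12]$. A rare arm also has i.i.d. marks $x_1,\dots,x_{d'}\in\{-1,0,1\}$, independent of its type and base value. The features are
$$2b\,\mathbf e_0\quad\text{(common)},\qquad 2b\,\mathbf e_0+2G\delta\sum_jx_j\mathbf e_{i,j}\quad\text{(type $i$)}.$$
For $J\in[d']^G$, let $\theta^J=\frac12\mathbf e_0+\frac1{2G}\sum_i\mathbf e_{i,J_i}$. A common arm has mean $b$, and a type-$i$ arm has mean $b+\delta x_{J_i}$. The noise is standard Gaussian.

Fix $i$ and the other entries of $J$, and let $\mathbb P_j$ be the law of the interaction when $J_i=j$. The *skeleton* lists the types (including "common") and base values of all $KT$ arms. *Column* $j$ lists the marks $x_j$ of all type-$i$ arms. Set
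$$n=\lfloor\log d'/(4\delta^2)\rfloor .$$
Let $\tau_j$ be the round of the $n$-th pull of a type-$i$ arm with $x_j\ne0$, or $T$ if there is no such round.

**Lemma 5.10.** Let $T\ge1024$ and $d'\ge\max(T^2,K)$. For each $j$, let $E_j$ be an event determined by the skeleton, column $j$ and the sequence of pulled indices. Suppose that:

(a) for every fixed skeleton and every fixed sequence in $[K]^T$, a random column satisfies $E_j$ with probability at most $d'^{-2}$;

(b) $E_j$ is determined by the history up to and including round $\tau_j$.

Then $\frac1{d'}\sum_j\mathbb P_j(E_j)\le\frac14$.

## 6. Conclusion

For i.i.d. arms, logarithmic regret survives the loss of relaxed symmetry but not the loss of the eigenvalue conditions. Without the latter, the minimax regret is a power of $T$ determined by symmetry, by ties and by the number of arms.

Our algorithms know $s$ and $T$, and Veto bandit is tuned to the class. The estimator takes time exponential in $s$, and the hidden constants are exponential in $K$. It remains open whether the rates can be attained in polynomial time, and what the dependence on $s$ is in class (B).

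## Appendix A. Proof of Theorems

### A.1 Proof of Theorem 5.1

Draw $J$ uniformly. It suffices to bound the regret averaged over $J$.

Take $G=1$ in class (B) and $G=s-1$ otherwise. Set $c_0=1/(2048K)$ and $\epsilon=c_0G\log d'/T$, so that $\epsilon\le C^{-1}s^{-2K-1}$. Define $m$ and $\delta$ as follows.

| Class | Equation | Constraint |
|---|---|---|
| (A) | $m^{2K-1}\delta^2=\epsilon$ | $\delta=m$ |
| (B) | $m^{2K-1}\delta^2=\epsilon$ | $\delta=1/4$ |
| (C) | $m\delta^2=\epsilon$ | $\delta=m$ |
| (D) | $m\delta^2=\epsilon$ | $\delta=m^2$ |

By taking $C$ large, we can make $m$ smaller than any given constant depending on $K$. In particular $(1-m)^{K-1}\ge\frac12$. We also get $\delta\le\frac14$ and $2G\delta\le1$, so Assumption 3.1 holds.

The coordinates fit, since $1+Gd'\le2sd^{2/3}\le Td^{2/3}\le d$. The numerical conditions of Lemma 5.10 hold, and
$$2\log d'\le\frac{\log d'}{8\delta^2}\le n\le\frac{\log d'}{4\delta^2}. \tag{1}$$

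**Classes (A) and (B).** The marks are Bernoulli with mean $q=m^{K-1}$, and we may assume $q\le c_0/2$. Common arms have $b=\xi$ and rare arms have $b=\xi-\delta/2$. In (A), $\xi=0$. In (B), $\xi$ is uniform on $[-\delta/8,\delta/8]$, independently for each arm.

Call a type-$i$ arm *good* if $x_{J_i}=1$ and *bad* otherwise. A good arm beats every common arm by at least $\delta/4$. A bad arm loses to every common arm by at least $\delta/4$.

In (A), two means differ with probability at most $2m=2\delta$, and then by at least $\delta/2$. So the margin condition holds with constant $4$. In (B), $f(A)$ has density at most $4/\delta=16$. So there are no ties, and the margin condition holds with constant $32$.

Fix $i$ and put $N=\lfloor n/(8q)\rfloor$. Then $N\ge n/(16q)\ge4n$. Let $E_j$ be the event that at least $n$ of the first $N$ pulled type-$i$ arms have $x_j=1$. If fewer than $N$ are pulled, all of them are counted. Condition (b) of Lemma 5.10 holds by definition. Condition (a) holds because
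$$\binom Nnq^n\le(e/8)^n\le e^{-n}\le d'^{-2}.$$
Hence $E_{J_i}$ has probability at most $\frac14$.

By (1) and the choice of $m$,
$$\frac{4c_0n}{q}\le\frac{Tm^K}{G}=\frac{c_0\log d'}{\delta^2q}\le\frac{8c_0n}{q}.$$
Let $F$ count the rounds in which all arms are rare and at least one has type $i$. Then $\mathbb EF\le KTm^K/G\le N/16$, so $\mathbb P(F>N/4)\le\frac14$.

Let $V$ count the rounds in which arm 1 is a good type-$i$ arm and all other arms are common. This count is binomial, with mean $\mu\ge2c_0n/q\ge4n$. Chebyshev's inequality gives $\mathbb P(V<\mu/2)\le4/\mu\le\frac14$.

So with probability at least $\frac14$, the event $E_{J_i}$ fails, $F\le N/4$ and $V\ge\mu/2$. There are then two cases.

- At least $N$ type-$i$ arms are pulled. At least $3N/4$ of the first $N$ are bad. At least $N/2$ of these were pulled while a common arm was available.
- Fewer than $N$ are pulled. Then fewer than $n$ good ones are pulled. The good arm is missed in at least $V-n\ge\mu/4$ of the rounds counted by $V$.

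In both cases these rounds contribute regret $\gtrsim\delta n/q$. The rounds charged to different types are disjoint. Summing over $i$ gives
$$R(T)\gtrsim\frac{G\log d'}{\delta\,m^{K-1}}\gtrsim G\log d'\cdot\epsilon^{-\kappa/(2\kappa+1)}\gtrsim\mathcal R_\kappa(G\log d).$$

**Classes (C) and (D).** The marks are uniform signs. In (C), all base values are zero. In (D), the base value of a rare arm is uniform on $[-\delta/4,\delta/4]$. That of a common arm has this law with probability $m$, and is otherwise uniform on $[-\frac12,\frac12]$. In both classes $P$ is symmetric.

In (C), two means differ with probability at most $2\delta$, and then by at least $\delta$. So the margin condition holds with constant $2$. In (D), the law of $f(A)$ is a mixture of two components. One has density at most $1$. The other has weight at most $2m$ and density at most $2/\delta$. Hence
$$\mathbb P(|f(A)-f(A')|\le y)\le2y+(2m)^2\,\frac{4y}{\delta}=18y .$$

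Fix $i$. Call a round *decisive* if arm 1 has type $i$, the other arms are common, and their largest base value lies in $[-\delta/4,\delta/4]$. In such a round, the algorithm *agrees with $j$* if it pulls arm 1 exactly when that arm has $x_j=1$. Each disagreement with $J_i$ costs at least $\delta/2$.

A round is decisive with probability at least $m/(2G)$ in (C), and at least $2^{1-K}m^2/G$ in (D). So the number $V$ of decisive rounds is binomial with mean
$$\mu\gtrsim\frac{T\delta}{G}=\frac{c_0\log d'}{m\delta}.$$
For small $m$ we have $\mu\ge32\log d'$, and therefore $\mathbb P(V<\mu/2)\le\frac14$. By (1), the expected number of type-$i$ arms offered is $KTm/G\le n/256$. Thus the event
$$\Omega=\{\text{fewer than $n$ type-$i$ arms are offered, and }V\ge\mu/2\}$$
has probability at least $\frac12$. It depends only on the skeleton.

Let $E_j$ be the event that $\Omega$ holds and the algorithm agrees with $j$ at least $3V/4$ times. Condition (a) follows from Hoeffding's inequality, since $e^{-V/8}\le d'^{-2}$ on $\Omega$. Condition (b) holds because $\tau_j=T$ on $\Omega$.

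By Lemma 5.10, with probability at least $\frac14$ there are at least $\mu/8$ disagreements with $J_i$. Decisive rounds of different types are disjoint, so $R(T)\gtrsim T\delta^2$. Substituting $\delta=\epsilon^{1/3}$ in (C) and $\delta=\epsilon^{2/5}$ in (D) gives $R(T)\gtrsim\mathcal R_\kappa(G\log d)$. ∎

### A.2 Proof of Theorem 5.2

Each round has regret at most $2$. The first $T_0$ rounds cost at most $2T_0\lesssim\Gamma H$. Pair each learning round $t$ with round $t-1$, which uses the same estimate. At most one round is left unpaired.

By Lemma 5.6, the pairs whose learning round starts with fewer than $M$ stored arms cost at most $2$ in expectation. For any other pair, condition on $\mathcal G_t$. The arms of round $t-1$ are still unread, so they are i.i.d. too. The pair therefore costs at most $2\mathsf{Gr}+\mathsf{Ex}$. By Lemmas 5.7 and 5.8, this is
$$\lesssim\Gamma\,\mathbb E\big[\langle A_t,\hat\theta_t-\theta\rangle^2\mid\mathcal G_t\big]+\Gamma^{-1-1/\kappa}.$$
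Sum over pairs and apply Jensen's inequality and Lemma 5.5. This gives $R(T)\lesssim\Gamma H+T\Gamma^{-1-1/\kappa}$. For the stated $\Gamma$, both terms equal $\mathcal R_\kappa(H)$. ∎

### A.3 Proof of Theorem 5.3

Apply Lemma 5.9 in each round, conditionally on the past. Jensen's inequality and Lemma 5.5 give $R(T)\lesssim\Gamma H+T\Gamma^{-1-1/\kappa}$ for every $\Gamma\ge1$. Take $\Gamma=(T/H)^{\kappa/(2\kappa+1)}$. ∎

### A.4 Proof of Proposition 5.4

We use the rank $U$ and formulas (2) and (6) from Appendix B. Let $\beta=\alpha/(2s)$, and let $v=\vartheta-\theta\ne0$ with $\vartheta\in\Theta$. The variable $Z=\langle A,v\rangle^2/\|v\|_1^2$ lies in $[0,1]$ and has mean at least $\beta$. Since
$$(Z-\mathbf 1\{U\le\beta\})(U^{K-1}-\beta^{K-1})\ge0,$$
we get $K\,\mathbb E[ZU^{K-1}]\ge\beta^K$. By (2), this means $\mathbb E\langle A_L,v\rangle^2\ge\beta^K\|v\|_1^2$.

By (6) and the margin condition, the conditional regret of round $t$ is at most
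$$4K^2C_{\rm m}\|\hat\theta_t-\theta\|_1^2\le4K^2C_{\rm m}\sum_\vartheta w_t(\vartheta)\|\vartheta-\theta\|_1^2 .$$
Combine the two bounds and apply Lemma 5.5. ∎

## Appendix B. Proof of Lemmas

### B.1 Preliminaries

Fix $\hat\theta$ and write $\hat f(a)=\langle a,\hat\theta\rangle$. The *rank* of an arm $a$ with tag $\zeta$ is
$$U=\mathbb P(\hat f(A')<\hat f(a))+\zeta\,\mathbb P(\hat f(A')=\hat f(a)).$$
For a random tagged arm, $U$ is uniform on $[0,1]$. Almost surely, $\hat f(A)=Q(U)$, where $Q$ is the quantile function of $\hat f(A)$, and arms are ordered as their ranks. Hence, for every $\psi\ge0$,
$$\mathbb E\,\psi(A_L)=K\,\mathbb E[\psi(A)U^{K-1}]. \tag{2}$$
Since $p_L\ge3/4$, it follows that
$$K\,\mathbb E[\eta(A)^2U^{K-1}]=\mathbb E\eta_L^2\le2I. \tag{3}$$

For $k\ne L$, write $p_k=\pi_k/(4Kz_k)$, where $\pi_k$ is the probability of passing the test. Stored arms that rank below the leader have i.i.d. uniform ranks in $[0,U_L]$. A test with no cap on its length would therefore pass with probability $(1-U_k/U_L)^{n_k}$. The cap $M$ changes the outcome only if the first $M$ arms all outrank $k$. Thus
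$$1-n_kU_k/U_L\ \le\ \pi_k\ \le\ \exp(-n_kU_k/U_L)+(1-U_k)^M. \tag{4}$$

Put $g_k=\hat f(A_L)-\hat f(A_k)\ge0$, $D_k=f(A_L)-f(A_k)$ and $h_k=\max(|\eta_L|,|\eta_k|)$. Then
$$|g_k-D_k|\le2h_k,\qquad z_k=1+\Gamma g_k,\qquad z_k^{1/(K-1)}\le n_k\le2z_k^{1/(K-1)}. \tag{5}$$
In particular, if arm $k$ is better than the leader, it is better by at most $2h_k$. With $\Delta=|f(A)-f(A')|$, summing over ordered pairs of arms gives
$$\mathsf{Gr}\le K^2\,\mathbb E\big[\Delta\,\mathbf 1\{\Delta\le2|\eta(A)|\}\big]. \tag{6}$$

Finally, under Assumption 3.3, $f(A)$ has a density $\varphi$ with
$$\|\varphi\|_2^2\le C_{\rm m}. \tag{7}$$
Indeed, the function $y\mapsto\mathbb P(f(A)\in[y,y+h])/h$ has squared $L^2$ norm $h^{-2}\mathbb E(h-\Delta)_+\le C_{\rm m}$. Any weak $L^2$ limit point as $h\to0$ is the required density.

### B.2 Proof of Lemma 5.5

In a learning round, let $y=\langle A_t,\vartheta-\theta\rangle\in[-2,2]$ and $\ell_t(\vartheta)=y^2-2y\varepsilon_t$. Define
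$$W_t=\frac1{|\Theta|}\sum_\vartheta\exp\Big(-\frac14\sum_{\text{learning rounds }u<t}\ell_u(\vartheta)\Big).$$
Then $W_{t+1}/W_t=\sum_\vartheta w_t(\vartheta)e^{-\ell_t(\vartheta)/4}$. Given everything before the noise, $\mathbb E\,e^{-\ell_t(\vartheta)/4}\le e^{-y^2/8}\le1-y^2/16$. By Jensen's inequality, $\mathbb E\log W_{T+1}$ is at most $-\frac1{16}$ times the quantity in the lemma.

Rounding $\theta$ towards zero gives an element of $\Theta$ within $\ell_1$-distance $1/T$. Keeping only its term shows that $\mathbb E\log W_{T+1}\ge-\log|\Theta|-\frac1{4T}$. The quantity is therefore at most $32H+4\le36H$. ∎

### B.3 Proof of Lemma 5.6

The stored arms form an i.i.d. sequence, and the number stored before each round is deterministic. Learning rounds depend on this sequence only by reading it in order. Each decision to stop reading depends only on what has been read and on independent randomness. So the unread arms remain i.i.d., which proves the first claim.

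Let $Y_t\in[0,M]$ be the number of arms read in learning round $t$. The leader's rank has density $Ku^{K-1}$, so $\mathbb E[1/U_L]=K/(K-1)$. Since $n_k\le2z_k$,
$$\mathbb E[Y_t\mid\mathcal G_t]\le\mathbb E\sum_{k\ne L}\frac1{4Kz_k}\cdot\frac{n_k}{U_L}\le\frac12 .$$
By convexity,
$$\mathbb E\big[e^{(Y_t-1)/M}\mid\mathcal G_t\big]\le e^{-1/M}\Big(1+\frac{e-1}{2M}\Big)\le1 .$$
Apply the maximal inequality for non-negative supermartingales. With probability at least $1-1/T$, every partial sum of the $Y_t-1$ is below $M\log T$.

On this event, at most $i-1+M\log T$ arms are read before the $i$-th learning round. At least $T_0+i$ have been stored by then, so at least $M$ remain. ∎

### B.4 Proof of Lemma 5.7

We have $\mathsf{Gr}\le\mathbb E\sum_{k\ne L}(-D_k)_+$. By the margin condition, the terms with $0<-D_k\le1/\Gamma$ contribute at most $K^2C_{\rm m}\Gamma^{-2}$.

Suppose now that $-D_k>1/\Gamma$. By (5), $2h_k\ge g_k+|D_k|\ge z_k/\Gamma$. Hence
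$$|D_k|\le2h_k\le4\Gamma h_k^2/z_k .$$
We distinguish three cases.

*Case 1: $h_k=|\eta_L|$.* Then $|D_k|\le4\Gamma\eta_L^2$.

*Case 2: $h_k=|\eta_k|$ and $U_k\le U_L/(2n_k)$.* By (4), $p_k\ge1/(8Kz_k)$. So $|D_k|\le32K\Gamma p_k\eta_k^2$.

*Case 3: $h_k=|\eta_k|$ and $U_L<2n_kU_k$.* Using (5) and $z_k\le2\Gamma|\eta_k|$, we get
$$\big(\max_{j\ne k}U_j\big)^{K-1}\le4^K\,\Gamma|\eta_k|\,U_k^{K-1}.$$
For each fixed $k$, the left side is uniform on $[0,1]$ and independent of tagged arm $k$. Since $|D_k|\le2|\eta_k|$, this case contributes at most $2\cdot4^K\,\Gamma\,\mathbb E[\eta(A)^2U^{K-1}]$ for each $k$.

By (3), each case contributes $\lesssim\Gamma I$. ∎

### B.5 Proof of Lemma 5.8

Suppose first that $D_k>2z_k/\Gamma$. Then $D_k>2g_k$, so $h_k\ge D_k/4$ by (5). Also $D_k>2/\Gamma$. Hence
$$D_k\le\Gamma D_k^2/2\le8\Gamma(\eta_k^2+\eta_L^2).$$
By (3), these terms contribute $\lesssim\Gamma I$ to $\mathsf{Ex}$.

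It remains to treat the event $\mathcal E_k=\{k\ne L,\ 0<D_k\le2z_k/\Gamma\}$. On it, $p_kD_k\le\pi_k/\Gamma$. Since $\mathbb E(1-U_k)^M\le1/\Gamma$ and the arms are exchangeable, (4) gives
$$\mathsf{Ex}\lesssim\Gamma I+\Gamma^{-2}+\Psi/\Gamma,\qquad \Psi=\mathbb E\big[\exp(-n_1U_1/U_L)\,\mathbf 1_{\mathcal E_1}\big].$$
It suffices to prove that $\Psi\lesssim\Gamma^2I+\Gamma^{-1/\kappa}$.

**Class (A).** Let $y=\Gamma^{-1/K}$. The event $0<D_1\le y$ has probability at most $KC_{\rm m}y$. On $\mathcal E_1\cap\{D_1>y\}$ we have $z_1\ge\Gamma y/2=y^{1-K}/2$, so $n_1\ge1/(2y)$. Therefore
$$\Psi\le KC_{\rm m}y+\mathbb E\,e^{-U_1/(2y)}\lesssim y .$$

**Class (B).** For $j\ge0$, let $u_j=2^{-j-1}$ and $B_j=(u_j,2u_j]$.

*Step 1: comparable ranks.* On $\mathcal E_1$ we have $n_1\ge(\Gamma D_1/2)^{1/(K-1)}$. Let $Z$ be an independent standard exponential variable, so that $e^{-n_1/4}$ is the conditional probability of $\{4Z\ge n_1\}$. By the margin condition, the part of $\Psi$ where $U_1>U_L/4$ is at most
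$$\mathbb P\big(0<D_1\le2(4Z)^{K-1}/\Gamma\big)\lesssim1/\Gamma .$$

*Step 2: separated ranks.* Suppose that $U_1\le U_L/4$, and let $j\ge1$ be such that $U_L\in B_{j-1}$. Then $U_1\le u_j$ and $2u_j<U_L\le4u_j$. The block $B_j$ lies between the two ranks, so
$$g_1\ge\omega_j:=Q(2u_j)-Q(u_j).$$
The other $K-1$ ranks are all at most $4u_j$ with probability $(4u_j)^{K-1}$. Integrating over $U_1$, the contribution of this $j$ to $\Psi$ is at most
$$(4u_j)^{K-1}\int_0^{u_j}\exp\Big(-\frac{(\Gamma\omega_j)^{1/(K-1)}u}{4u_j}\Big)du\ \lesssim\ u_j^K\min\big\{1,(\Gamma\omega_j)^{-1/(K-1)}\big\}. \tag{8}$$

Let $\varphi_j$ be the density of the measure $\mathbb P(f(A)\in\cdot\,,\ U\in B_j)$, and let $c_j=\|\varphi_j\|_2^2>0$. The functions $\varphi_j$ are non-negative and sum to $\varphi$. So (7) gives $\sum_jc_j\le C_{\rm m}$. Call $j$ *wide* if $\omega_j\ge u_j^2/(8c_j)$, and *narrow* otherwise.

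*Step 3: wide blocks.* The sum of (8) over wide blocks is
$$\lesssim\Gamma^{-1/(K-1)}\sum_jc_j^{1/(K-1)}\,u_j^{K-2/(K-1)}\lesssim\Gamma^{-1/(K-1)}.$$
For $K=2$ the series is $\sum_jc_j$. For $K\ge3$ the exponent of $u_j$ is at least $2$.

*Step 4: narrow blocks.* Let $j$ be narrow. If $U\in B_j$ and $|\eta(A)|\le u_j^2/(16c_j)$, then $f(A)$ lies in a fixed interval of length at most $u_j^2/(4c_j)$. By the Cauchy–Schwarz inequality applied to $\varphi_j$, this has probability at most $u_j/2$.

The block $B_j$ has probability $u_j$. So on at least half of it, $|\eta(A)|\ge u_j^2/(16C_{\rm m})$. Hence
$$\mathbb E\big[\eta(A)^2U^{K-1}\mathbf 1\{U\in B_j\}\big]\gtrsim u_j^{K+4}.$$
By (3), $\sum_{j\text{ narrow}}u_j^{K+4}\lesssim I$. Splitting at $u_j=\Gamma^{-1/2}$ gives
$$\sum_{j\text{ narrow}}u_j^K\lesssim\Gamma^2I+\Gamma^{-K/2}.$$

Since $K/2\ge1\ge1/(K-1)$, the four steps give $\Psi\lesssim\Gamma^2I+\Gamma^{-1/(K-1)}$. ∎

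### B.6 Proof of Lemma 5.9

The function $\hat f$ is odd and $\eta^2$ is even. Relaxed symmetry therefore gives
$$\mathbb P(\hat f(A)\le0)\ge\frac1{1+\nu},\qquad \mathbb E\big[\eta(A)^2\mathbf 1\{\hat f(A)\ge0\}\big]\ge\frac{\mathbb E\,\eta(A)^2}{1+\nu}.$$
By the first inequality, an arm with $\hat f(A)\ge0$ and tag $\zeta$ has rank at least $\zeta/(1+\nu)$. By (2) and the second inequality,
$$\mathbb E\eta_L^2\ge(1+\nu)^{-K}\,\mathbb E\,\eta(A)^2 .$$
Put $\rho=2|\eta(A)|$. In view of (6), it suffices to prove that
$$\mathbb E[\Delta\mathbf 1\{\Delta\le\rho\}]\lesssim\Gamma\,\mathbb E\rho^2+\Gamma^{-1-1/\kappa}.$$

**Class (C).** We have $\Delta\mathbf 1\{\Delta\le\rho\}\le\Gamma\rho^2+\Gamma^{-1}\mathbf 1\{0<\Delta\le1/\Gamma\}$. The last term has expectation at most $C_{\rm m}\Gamma^{-2}$.

**Class (D).** Let $Y$ be the average of $\varphi$ over $[f(A)-\rho,f(A)+\rho]$, with $Y=0$ if $\rho=0$. Given $A$, the expectation of $\Delta\mathbf 1\{\Delta\le\rho\}$ is at most $2\rho^2Y$.

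By (7) and the Cauchy–Schwarz inequality, $2\rho Y^2\le C_{\rm m}$. So $Y>\Gamma$ implies $\rho\le C_{\rm m}/\Gamma^2$. In all cases,
$$\rho^2Y\le\Gamma\rho^2+C_{\rm m}^2\Gamma^{-4}Y .$$

Let $\mathcal M\varphi(y)$ be the supremum of the averages of $\varphi$ over intervals centered at $y$. The Hardy–Littlewood maximal inequality states that $\|\mathcal M\varphi\|_2\le C'\|\varphi\|_2$ for an absolute constant $C'$ (Stein, 1970, Chapter I). Therefore $\mathbb EY\le\int\varphi\,\mathcal M\varphi\le C'C_{\rm m}$. This proves the claim, since $1+1/\kappa=4$. ∎

### B.7 Proof of Lemma 5.10

Let $\mathbb P_0$ be the law of the interaction when the entry of $\theta^J$ in group $i$ is set to zero. The arms have the same law under $\mathbb P_0$ as under every $\mathbb P_j$.

Fix the skeleton and a sequence in $[K]^T$. The columns are independent. By (a), the probability that at least $T+1$ of them satisfy their events is at most
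$$\binom{d'}{T+1}d'^{-2(T+1)}\le d'^{-T-1}.$$
Take a union bound over the $K^T$ sequences. With probability at least $1-1/d'$, at most $T$ of the events $E_j$ occur, whatever the algorithm does. Hence $\sum_j\mathbb P_0(E_j)\le T+1$.

Fix $j$. Let $\Lambda_t$ be the likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ after round $t$. Let $N_t$ count the type-$i$ arms with $x_j\ne0$ pulled so far. Each such pull shifts a unit-variance Gaussian reward by $\pm\delta$, and other pulls shift nothing. So $\Lambda_t^2\exp(-\delta^2N_t)$ is a $\mathbb P_0$-martingale.

Since $N_{\tau_j}\le n$, optional stopping gives $\mathbb E_0\Lambda_{\tau_j}^2\le e^{n\delta^2}\le d'^{1/4}$. By (b) and the Cauchy–Schwarz inequality,
$$\mathbb P_j(E_j)=\mathbb E_0[\Lambda_{\tau_j}\mathbf 1_{E_j}]\le\big(d'^{1/4}\,\mathbb P_0(E_j)\big)^{1/2}.$$
Averaging over $j$, and using $d'\ge T^2$ and $T\ge1024$, we obtain
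$$\frac1{d'}\sum_j\mathbb P_j(E_j)\le\big((T+1)\,d'^{-3/4}\big)^{1/2}\le\big(2T^{-1/2}\big)^{1/2}\le\frac14 .\qquad ∎$$
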